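# Safe Continuous Control with Deterministic Models: Policy Noise Stops Errors from Compounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based reinforcement learning for robots often fits a deterministic model by least squares and then relies on its rollouts. General guarantees for this practice grow exponentially with the horizon unless the closed loop is stable or process noise reaches every state coordinate. We prove that neither is needed when the policy's actions and observations carry Gaussian noise. For an arbitrary plant and an arbitrary policy, a real run can be coupled to a model run that stays close to it over the whole episode. The error is proportional to the root of the summed squared one-step residuals. Its constant is independent of the horizon and polynomial in a condition number, which a Riccati recursion computes along the rollout. The closed loop may be unstable or chaotic. A converse shows that this condition number is necessary up to polynomial factors. We derive safety certificates for policy updates and truncated rollouts, and a safe exploration algorithm with square-root regret. For smooth accessible models on compact state spaces, errors never compound exponentially.

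## I. INTRODUCTION

In constrained reinforcement learning (RL), an agent improves its policy while keeping an expected cost below a limit [2]. A learned dynamics model allows the agent to test candidate policies without executing them. Such a test is useful only if small one-step prediction errors imply a small error in expected cost.

Zanger, Daaboul and Zöllner [1] study this implication for robot locomotion. They bound the error in a predicted policy improvement by terms of order $\epsilon_\pi\epsilon_m+\epsilon_\pi^2$. Here $\epsilon_\pi$ is the size of the policy update, and $\epsilon_m$ is the total variation distance between true and learned transitions. Their robots are deterministic, however, and their models are trained on squared error and rolled out through their means. In that setting $\epsilon_m=1$ for every inexact model. Measuring the error in Euclidean distance avoids this problem but introduces a factor $L^T$, for a closed-loop Lipschitz constant $L$ and horizon $T$.

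The exponential factor comes from comparing two runs that receive the same noise. Expected costs depend only on distributions, so other pairings of the runs are allowed. We show that a prediction error can be exchanged for a small change in the policy's later noise, and that this exchange barely alters the distribution of the noise. No correction is executed. It occurs only in the proof.

Our contributions are 1.) a horizon-free boundary on the difference between real and model runs, with no assumption on the plant or on closed-loop stability, 2.) a counterpart of the boundary in [1] in which $\epsilon_m$ is governed by the on-policy regression error, 3.) a rollout truncation rule and an exploration algorithm with safety guarantees, and 4.) a converse for the condition number, together with a polynomial bound on it for accessible models.

## II. RELATED WORK

The simulation lemma of Kearns and Singh [4] and the bounds of Janner et al. [3] and Zanger et al. [1] use total variation. Jiang [5] points out that squared loss does not control this distance. Asadi et al. [6] use Lipschitz continuity, which leads to geometric error growth, and the recent analysis of Timor et al. [7] assumes a discounted contraction. Luo et al. [8] obtain a bound in the regression error by assuming that the model's value function is Lipschitz.

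For exploration in continuous systems, Curi et al. [9] prove a regret bound that is exponential in the horizon. Kakade et al. [10] obtain polynomial dependence from Gaussian process noise in every state coordinate. Wendl et al. [11] make the same noise assumption for safe exploration. These bounds degenerate as the process noise vanishes.

Block et al. [12] add observation noise at execution time to make imitation policies continuous in total variation, and we borrow this device. Their guarantee requires stabilizing controllers to be synthesized and executed, as does the policy optimization method of Pfrommer et al. [13]. Simchowitz et al. [14] prove exponential lower bounds for imitation with continuous actions.

Shadowing theory finds exact orbits near inexact ones [15], but Chandramoorthy and Wang [16] show that these orbits can have the wrong statistics. Park et al. [17] therefore assume that shadowing orbits are typical, in addition to hyperbolicity and accurate Jacobians. In our controlled setting, we prove that they have almost the correct distribution.

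The closest technique comes from ergodic theory. Hairer and Mattingly [18] transfer a perturbation of the state to a non-adapted perturbation of degenerate noise. Kuksin et al. [19] construct couplings from controllability of the linearization. Hairer and Majda [20] use estimates of this kind to treat smooth parameter changes in mixing systems. The idea of moving an error into the noise belongs to this literature. To our knowledge, the resulting boundary is new: it permits arbitrary adapted errors and arbitrary policies, needs no mixing, and imposes conditions only along individual rollouts.

## III. PRELIMINARIES

States are $s_t\in\mathbb R^n$, actions are $a_t\in\mathbb R^q$, and observations are $o_t\in\mathbb R^{n_o}$. Put $D=n+q+n_o\ge3$. Vector norms are Euclidean and matrix norms are operator norms. For $t=0,\dots,T-1$, a policy acts through

$$o_t=h_t(s_t)+\sigma\eta_t,\qquad u_t\sim\pi_t(\cdot\mid o_{0:t},u_{0:t-1}),\qquad a_t=u_t+\sigma\xi_t. \tag{1}$$

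Here $\sigma>0$, the sensors $h_t$ are 1-Lipschitz, and $\eta_t,\xi_t$ are fresh standard Gaussian vectors. The kernels $\pi_t$ are arbitrary. We call $(o,u)$ the *signals* and $\tau=(s_0,a_0,\dots,s_T)$ the *trajectory*.

This includes the usual Gaussian policy $a\sim\mathcal N(\bar a(s),\sigma_\pi^2I)$ with exact state access and an $L$-Lipschitz mean. Take $h=\bar a/L$, $u=Lo$ and $\sigma=\sigma_\pi/\sqrt{1+L^2}$.

The *plant* draws each state from an arbitrary distribution given everything generated before it. It may be deterministic, discontinuous or non-Markovian. The *model* consists of a start state $\bar s_0$ and measurable maps $g_t$. A model run uses (1) with $s_{t+1}=g_t(s_t,a_t)$, and its trajectory is denoted $\tau^m$. The residuals of a real run are

$$e_0=s_0-\bar s_0,\qquad e_{t+1}=s_{t+1}-g_t(s_t,a_t),\qquad |e|^2=\sum_t|e_t|^2,\qquad \varepsilon^2=\mathbb E|e|^2. \tag{2}$$

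A return is $J(\pi)=\mathbb E\,\Phi(\tau)$, where $\Phi$ takes values in $[0,1]$ and is $\ell$-Lipschitz. Its model counterpart is $J_m(\pi)=\mathbb E\,\Phi(\tau^m)$. Cost returns $J_c,J_{m,c}$ are defined in the same way from $\Phi_c$, and a policy is safe if $J_c(\pi)\le d$. A time average of 1-Lipschitz costs has $\ell=T^{-1/2}$. A collision indicator smoothed over a margin $r$ has $\ell=1/r$.

Fix $\Lambda\ge0$ and open sets $\Omega_t$ on which $g_t$ is $C^2$ with $|\nabla^2g_t[x,x']|\le\Lambda|x||x'|$. Contacts and other discontinuities may lie outside these sets. For a trajectory with all $(s_t,a_t)\in\Omega_t$, let $A_t=\partial_sg_t(s_t,a_t)$ and $B_t=\partial_ag_t(s_t,a_t)$. Define

$$v^\top P_tv=\min\Big\{\sum_{j=t}^{T}|\delta s_j|^2+\sum_{j=t}^{T-1}|\delta a_j|^2:\ \delta s_t=v,\ \delta s_{j+1}=A_j\delta s_j+B_j\delta a_j\Big\}. \tag{3}$$

These matrices satisfy the Riccati recursion

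$$P_T=I,\qquad P_t=I+A_t^\top(P_{t+1}^{-1}+B_tB_t^\top)^{-1}A_t.$$

The *condition number* is $\kappa(\tau)=\max_t\|P_t\|^{1/2}$. It measures how cheaply a perturbation could be corrected in hindsight. The policy's own feedback does not appear in (3).

Fix $K\ge1$ and $\rho>0$. A trajectory is *regular* if every $(s_t,a_t)$ has distance at least $\rho$ from the complement of $\Omega_t$, and $\kappa(\tau)\le K$. When every $\Omega_t$ is the whole space, we take $\rho=\infty$. Let $p$ and $p_m$ be the probabilities that $\tau$ and $\tau^m$, respectively, are not regular.

## IV. CONSTRAINED POLICY OPTIMIZATION UNDER REGRESSION ERROR

### A. Performance Boundaries for Deterministic Models

We use the constants

$$k=\lceil2K^2\ln(8K^2)\rceil,\qquad R=6K^2\sqrt k,\qquad C=64K^2k^{3/2}\Big(\frac{\sqrt D}{\sigma}+DK^2\Lambda+\frac1\rho\Big). \tag{4}$$

**Boundary 4.1.** *For every plant, model, policy and horizon, the real run and the model run can be coupled so that the following holds outside an event of probability at most $C\varepsilon$. If $\tau$ or $\tau^m$ is regular, then the runs have identical signals and*

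$$|\tau-\tau^m|\le R|e|.$$

*In particular,*

$$|J(\pi)-J_m(\pi)|\le(C+\ell R)\,\varepsilon+\min(p,p_m). \tag{5}$$

*The same inequality holds for cost returns.*

*Proof.* See Appendix A.

*a) Implications of Boundary 4.1:* The error has three sources:

1. the change in the noise needed to explain the residuals ($C\varepsilon$),
2. the remaining displacement of the trajectory ($\ell R\varepsilon$),
3. irregular rollouts, whose probability may be measured in the model alone.

Neither the horizon nor a Lipschitz constant of the dynamics appears in (4). For fixed $K$, a root-mean-square residual of $\bar\varepsilon$ per step contributes $O(\bar\varepsilon\sqrt T)$. The model's Jacobians need not approximate those of the plant, which need not have any.

A random start state, ensemble index or process noise is also permitted if it is independent of the policy's randomness. It may be shared with the plant. One conditions on it, applies (5), and averages by Jensen's inequality.

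The coupling also yields a boundary on policy differences. Write $\Delta J=J(\pi')-J(\pi)$ and $\Delta J_m=J_m(\pi')-J_m(\pi)$.

**Boundary 4.2.** *Let $\pi$ and $\pi'$ use the same sensors and noise level. Define*

$$\epsilon_\pi^2=\sup_{o,u}\sum_tD_{KL}(\pi'_t\|\pi_t),\qquad \epsilon_m=(C+\ell R)\varepsilon+\sqrt{p_m},$$

*where $\varepsilon$ and $p_m$ refer to the current policy $\pi$. Then*

$$|\Delta J-\Delta J_m|\le12\,\epsilon_\pi\epsilon_m+2\epsilon_\pi^2. \tag{6}$$

*Proof.* See Appendix B.

*b) Implications of Boundary 4.2:* The penalty has the form found in [1], and it now improves with the regression error. A candidate $\pi'$ is safe whenever

$$J_c(\pi)+\Delta J_{m,c}+12\,\epsilon_\pi\epsilon_m+2\epsilon_\pi^2\le d. \tag{7}$$

The optimizer controls $\epsilon_\pi$. All other quantities are expectations over model runs or over real runs of the current policy. Thus (7) needs neither a realizable model class nor calibrated uncertainty.

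### B. Algorithms

*a) Certified Rollout Truncation:* Zanger et al. [1] end a rollout when its accumulated uncertainty exceeds a budget. With calibrated error bars and a regularity check, a rule of this kind becomes a certificate.

Suppose that $e_0=0$ and $|e_{t+1}|\le w_t(s_t,a_t)$ for known continuous functions $w_t$. Choose a budget $d_w>0$. Let $\bar w_t(s,a)$ be the maximum of $w_t$ within distance $Rd_w$ of $(s,a)$. Accept a model rollout if it is regular and $\sum_t\bar w_t(s_t,a_t)^2\le d_w^2$. If a prefix violates either condition, so does the full rollout, and generation can end there. Let $\bar\Phi_c$ equal $\Phi_c$ on accepted rollouts and 1 on all others.

**Boundary 4.3.** *Every policy satisfies*

$$J_c(\pi)\le\mathbb E\,\bar\Phi_c(\tau^m)+(C+\ell R)\,d_w. \tag{8}$$

*Proof.* See Appendix B.

*b) Safe Exploration:* Let the plant be $s_{t+1}=f^*(s_t,a_t)+\omega_t$, with $f^*$ in a class $\mathcal F$. The laws of $s_0$ and of the independent noises $\omega_t$ are known, and $\omega_t=0$ is allowed. We are given a class $\Pi$ of policies of the form (1), and a baseline $\pi_0\in\Pi$ with $J_c(\pi_0)\le d-\zeta$ for a known $\zeta\in(0,1]$.

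Assume that, for all $f\in\mathcal F$ and $\pi\in\Pi$, a run of $\pi$ in $f$ is regular with respect to $f$ with probability at least $1-\bar p$. It suffices that $f^*$ has this property, since members without it can be discarded.

From logged transitions, the learner forms confidence sets $\mathcal F_i\subseteq\mathcal F$. We assume that all of them contain $f^*$ with probability at least $1-\delta$. Define their widths and the cumulative uncertainty over $N$ episodes by

$$w^i(s,a)=\sup_{f,f'\in\mathcal F_i}|f(s,a)-f'(s,a)|,\qquad \Gamma_N=\mathbb E\sum_{i=1}^N\min\Big\{1,\sum_tw^i(s^i_t,a^i_t)^2\Big\}.$$

In episode $i$, compute

$$(\pi_i,f_i)\in\arg\max_{\pi\in\Pi,\ f\in\mathcal F_i}\{J(\pi;f):J_c(\pi;f)\le d\},\qquad \bar c_i=\sup_{f\in\mathcal F_i}J_c(\pi_i;f). \tag{9}$$

We assume the maximum is attained, and we run $\pi_0$ if the program is infeasible. Otherwise, deploy the mixture that runs $\pi_i$ with probability $\alpha_i=\zeta/(\zeta+(\bar c_i-d)_+)$ and $\pi_0$ with the remaining probability. Optimism [9], [10] and mixing with a baseline [24] are established tools. Boundary 4.1 supplies the new horizon dependence.

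**Boundary 4.4.** *With probability at least $1-\delta$, every deployed mixture is safe. The expected regret against the best safe policy in $\Pi$ is at most*

$$\frac3\zeta\Big[(C+\ell R+1)\sqrt{N\Gamma_N}+N\bar p\Big]+N\delta. \tag{10}$$

*Proof.* See Appendix B.

For example, take $f=\Theta\phi(s,a)$ with $n_\phi$ features, $|\phi|\le1$, and ridge confidence ellipsoids of radius $\beta\ge1$. Appendix B shows that $\Gamma_N\le8\beta^2n_\phi\ln(1+NT/n_\phi)$. For bounded $\Theta$ and sub-Gaussian noise, $\beta^2$ grows logarithmically in $NT/\delta$ [25]. Hence, for fixed $K$ and $\delta,\bar p\le1/N$ with $\delta$ polynomially small, the regret is $\tilde O(\sqrt N)$ and depends only logarithmically on $T$. No process noise is required.

## V. EVALUATION OF THE BOUNDARIES

Our evaluation is analytical and addresses three questions:

1. Is the condition number necessary?
2. For which models is it small?
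3. Is the dependence on the noise necessary?

*a) Necessity of the Condition Number:* Let the plant follow the model exactly, but start from $\bar s_0+\lambda v$, where $|v|=1$. Call a trajectory *smooth* if all its pairs lie in the sets $\Omega_t$.

**Boundary 5.1.** *For every policy, every $r>0$ and every choice of couplings,*

$$\liminf_{\lambda\downarrow0}\Pr\big(|\tau-\tau^m|>r\lambda\big)\ge\Pr\big(\tau^m\text{ is smooth and }v^\top P_0v>r^2\big). \tag{11}$$

*For affine models, $|\tau-\tau^m|\ge\lambda\sqrt{v^\top P_0v}$ holds for every $\lambda>0$.*

*Proof.* See Appendix B.

The statement also applies to a rollout branched at time $t$, conditionally on its past, with $P_t$ in place of $P_0$. Suppose that for every branching time and coordinate direction, the left side of (11) averages at most $\delta$. Since $\|P_t\|\le\operatorname{tr}P_t$, a union bound gives

$$\Pr\big(\tau^m\text{ is smooth and }\kappa(\tau^m)>\sqrt n\,r\big)\le n(T+1)\delta.$$

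Together with Boundary 4.1, this characterizes error amplification for smooth models up to polynomial factors. Small errors at arbitrary times admit couplings with polynomial amplification exactly when $\kappa$ is polynomial with high probability.

*b) Size of the Condition Number:* Consider a mechanical model with position update $x'=x+v\,\Delta t$ and velocity update $v'=\Psi(x,v,a)$. Suppose that $\Psi$ is $C^2$ with bounded first and second derivatives, and that $\partial_a\Psi$ has a bounded right inverse. Any perturbation can then be cancelled in two steps, by steering to $\delta v_1=-\delta x_1/\Delta t$ and then to $\delta v_2=0$. Every trajectory is therefore regular for a fixed $K$, and $p=p_m=0$ for all policies and horizons.

Underactuated models can have singular trajectories. For them, the rank condition used for forward accessibility [26] is enough.

**Boundary 5.2.** *Let $g$ be time-invariant and $C^2$, with bounded first and second derivatives. Suppose that model runs remain in a compact set $\mathcal S$ and that the commands $u_t$ lie in a fixed bounded set. Assume that from each $s\in\mathcal S$ there is some finite action sequence at which the derivative of the final state with respect to the actions has rank $n$. Then there are $c,\gamma>0$, independent of the plant, policy and horizon, such that $p_m\le cTK^{-\gamma}$ for all $K\ge1$, and*

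$$|J(\pi)-J_m(\pi)|\le c(1+\ell)\,T^{8/(\gamma+8)}\varepsilon^{\gamma/(\gamma+8)}. \tag{12}$$

*Proof.* See Appendix B.

For every such model, a one-step accuracy that is polynomial in $1/T$ suffices, however chaotic the closed loop is.

*c) Necessity of the Noise:* The model $g(s,a)=2s+a$ has $\kappa\le\sqrt5$. Without action noise, the command $u\equiv0$ turns an initial error $e_0$ into $2^Te_0$. Without observation noise, a discontinuous policy can recognize any $e_0\ne0$ and act differently in the plant.

Finally, take $g(s,a)=a$, $h(s)=s$, $u\equiv0$, and fixed residuals with $e_0=e_T=0$. Here $\kappa=1$, and the observations $o_1,\dots,o_{T-1}$ are independent with laws $\mathcal N(e_t,2\sigma^2)$. The real and model signals are at total variation distance of order $\min(1,\varepsilon/\sigma)$. The dependence of Boundary 4.1 on $\varepsilon/\sigma$ is therefore optimal.

## VI. CONCLUSION

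Under a noisy policy, the reliability of a deterministic model is governed by how cheaply perturbations could be corrected along its rollouts. The policy itself does not have to correct them. This justifies squared-error training and cumulative uncertainty budgets in continuous control, once a Riccati check is added.

Several limitations remain. The constants in (4) are too large for numerical certification of a robot, and we have not optimized the powers of $K$. The converse is infinitesimal for nonlinear models. The noise must remain active during deployment, and (9) presumes a planning oracle. Finding the sharp dependence on $K$ and testing the truncation rule experimentally are natural next steps.

## APPENDIX A

### A. Proof of Boundary 4.1

We deform a real trajectory into a model trajectory with the same signals, which we call its *shadow*. Each residual is removed by flowing along the minimizer of (3). This correction depends on future actions, so we estimate its Jacobian directly. We then combine the estimates over blocks of $k$ steps.

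#### 1) Preliminaries

The Hellinger distance is defined by $D_H^2(\mathsf P,\mathsf Q)=\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2$. It is a metric and does not increase under a common Markov kernel. Its square is jointly convex. Moreover, $D_{TV}\le D_H$ and $D_H^2\le\min(2D_{TV},D_{KL})$.

The first lemma is a known subadditivity property [21], [22]. We include a short proof.

**Lemma 1.** *Let $\mathsf P,\mathsf Q$ be laws of a finite sequence. Let $\delta_j$ be the squared Hellinger distance between their conditional laws for entry $j$ given the earlier entries. Then $D_H^2(\mathsf P,\mathsf Q)\le10\,\mathbb E_{\mathsf P}\sum_j\delta_j$.*

*Proof.* Let $L_j$ be the square root of the likelihood ratio of $\mathsf Q$ to $\mathsf P$ for the first $j$ entries. Under $\mathsf P$, the process $L_j^2$ is a supermartingale, and $\mathbb E[L_j\mid\text{past}]=L_{j-1}(1-\delta_j/2)$. Let $j^*$ be the first index with $L_j>2$, or the last index if there is none. Then

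$$x:=2(1-\mathbb EL_{j^*})=\mathbb E\sum_{j\le j^*}L_{j-1}\delta_j\le2\,\mathbb E\sum_j\delta_j,\qquad \mathbb E(L_{j^*}-1)^2\le x.$$

Also, $L_{j^*}-L_{\rm last}\le L_{j^*}\mathbf 1\{L_{j^*}>2\}\le2(L_{j^*}-1)^2$. Hence $D_H^2=2(1-\mathbb EL_{\rm last})\le5x$. ∎

Next consider a segment $\tau=(s_0,a_0,\dots,s_j)$ with $j\le k$, after relabeling time. Its pairs range over the sets $\Omega_t$, and no dynamics are imposed. Define its condition number by (3) with terminal time $j$. Passing to a subsegment cannot increase $\kappa$, because minimizers can be truncated. Put

$$F(\tau)=\big(s_0,\ s_1-g_0(s_0,a_0),\ \dots,\ s_j-g_{j-1}(s_{j-1},a_{j-1})\big),\qquad M=\nabla F.$$

The matrix $M$ has full row rank, with pseudoinverse $M^+$. Let $\iota_tv$ have $v$ in slot $t$ and zeros elsewhere. For fixed $v$, the minimizer in (3) at time 0 is the $C^1$ vector field $Z(\tau)=M^+\iota_0v$.

**Lemma 2.**

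1. *$|Z|\le\kappa|v|$, and the last state component of $Z$ has squared norm at most $\kappa^2(1-\kappa^{-2})^j|v|^2$.*
2. *The function $\kappa^{-2}$ is locally $2\Lambda$-Lipschitz.*
3. *$|\operatorname{div}Z|\le2Dk\Lambda\kappa^2|v|$. Moreover, $\operatorname{div}Z$ equals the divergence of the action components of $Z$ with respect to the actions at fixed $F$.*

*Proof.* (1) We have $|Z|^2=v^\top P_0v$. Along the minimizer, $V_t=\delta s_t^\top P_t\delta s_t$ satisfies

$$V_{t+1}\le V_t-|\delta s_t|^2\le(1-\kappa^{-2})V_t,$$

and $V_j=|\delta s_j|^2$.

(2) Move $\tau$ at unit speed, and denote derivatives by dots. Then $\|[\dot A_i\ \dot B_i]\|\le\Lambda$. Differentiating the Bellman equation at its minimizer and iterating gives

$$v^\top\dot P_tv=2\sum_{i\ge t}\delta s_{i+1}^\top P_{i+1}(\dot A_i\delta s_i+\dot B_i\delta a_i).$$

For $|v|=1$, Cauchy–Schwarz bounds the absolute value by $2\Lambda\kappa^2\,v^\top P_tv\le2\Lambda\kappa^4$. Thus $\kappa^2$ changes at rate at most $2\Lambda\kappa^4$, which proves the claim.

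(3) The minimizer started at time $t$, padded with zeros, solves $Mz=\iota_tv$. Therefore $\|M^+\iota_t\|\le\kappa$. Write $Z=M^\top y$ with $y=(M^+)^\top Z$. Each slot of $y$ satisfies $|y_t|\le\kappa|Z|\le\kappa^2|v|$.

Let $W=I-M^+M$, an orthogonal projection. Differentiating $MZ=\iota_0v$ and $Z=M^\top y$ gives

$$\nabla Z=W\,\nabla^2(y^\top F)-M^+\,\nabla^2F[\,\cdot\,,Z],$$

where $y$ is held fixed in the Hessian.

The first Hessian has at most $k$ nonzero diagonal blocks. Each has size at most $D$ and norm at most $\Lambda\kappa^2|v|$. The absolute trace of the first term is at most the nuclear norm of this Hessian, hence at most $Dk\Lambda\kappa^2|v|$.

The second term is a sum of at most $k$ matrices, one for each transition. Each has rank at most $n$ and norm at most $\kappa\Lambda|Z|$. Its trace obeys the same bound.

Finally, $\tau\mapsto(F(\tau),a_{0:j-1})$ is a triangular $C^2$ change of coordinates with determinant of absolute value one. It preserves divergence. In these coordinates, the $F$-component of $Z$ is the constant $\iota_0v$. ∎

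#### 2) Proof

**Step 1: Random stopping.** Divide time into blocks of $k$ transitions, with a possibly shorter last block. Within a block of length $k'\le k$, use the times $0,\dots,k'$.

Let $\kappa_t$ be the condition number of the block's first $t+1$ transitions. It depends only on the pairs up to $(s_t,a_t)$. Let $r_t$ be the least distance of these pairs from the complements of their sets $\Omega$. Define

$$\theta_t=\frac\pi2\Big(1-\operatorname{clip}_{[0,1]}\min\Big\{\frac{2K^2}{\kappa_t^2}-1,\ \frac{2r_t}{\rho}-1\Big\}\Big). \tag{13}$$

Set $\theta_t=\pi/2$ if $r_t=0$, and omit the second entry if $\rho=\infty$. These angles have three properties:

- They vanish along a regular trajectory.
- If $\cos\theta_t>0$, then $\kappa_t<\sqrt2K$ and $r_t>\rho/2$.
- They are globally Lipschitz in the pairs, with constant $L_\theta=2\pi K^2\Lambda+\pi/\rho$.

The last property follows from Lemma 2(2), since $\theta_t$ is constant where $r_t<\rho/2$.

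After each action, an auxiliary coin stops the recording with probability $\sin^2\theta_t$. The run itself is unaffected. The *outcome* of a block consists of the stopping step $\nu$ and everything generated in the block up to $a_\nu$. If there is no stop, we set $\nu=k'$, and the outcome ends with $s_{k'}$. All blocks after a stop have the outcome $\dagger$. Real and model runs each apply this rule to their own trajectory.

**Step 2: Removing one residual.** Put

$$G=5kK\big(\sqrt D/\sigma+DK^2\Lambda+1/\rho\big).$$

**Lemma 3.** *Fix a step $i\le k'$, an unstopped history preceding $s_i$, and vectors $s,v$. Let $\mathsf Q_\lambda$ be the law of the block outcome when $s_i=s+(1-\lambda)v$ and all later transitions follow the model. There is a measurable map $S$, which may return a failure symbol $\bot$, such that*

$$D_H(S\mathsf Q_0,\mathsf Q_1)\le G|v|.$$

*Unless it fails, $S$ preserves $\nu$, the signals and the earlier history, and it moves the trajectory by at most $\sqrt2K|v|$. If $i=0$ and $\nu=k'=k$, it moves the last state by at most $|v|/2$.*

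*Proof.* Fix $\nu\ge i$. Split the remaining outcome into $\mathbf a=(a_i,\dots,a_{\nu-1})$ and a variable $x$. The latter collects the signals and, if $\nu<k'$, the action $a_\nu$. The states are functions of $(\lambda,\mathbf a)$.

Let $\mu_\nu(dx)$ be composed of Lebesgue measure for the observations and $a_\nu$, and of the kernels $\pi_t$ for the commands. It does not depend on $(\lambda,\mathbf a)$, because the policy reads only signals. With respect to $d\mathbf a\,\mu_\nu(dx)$, the law $\mathsf Q_\lambda$ has density $\psi^2$, where

$$\psi=\chi\varphi,\qquad \chi=\sin\theta_\nu\prod_{t=i}^{\nu-1}\cos\theta_t,\qquad \varphi\propto e^{-|\Xi|^2/4}.$$

The sine is omitted if $\nu=k'$. The vector $\Xi$ lists the recorded noises $(o_t-h_t(s_t))/\sigma$ and $(a_t-u_t)/\sigma$ from step $i$ on.

*The map.* Let $\mathcal O$ be the set of $(\lambda,\mathbf a)$ at which the product of cosines is positive. This set is open. On it, the segment from $s_i$ to $s_\nu$ is smooth and has $\kappa<\sqrt2K$.

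Let $Z$ be the field of Lemma 2 for this segment and the vector $-v$. Since $MZ=-\iota_0v$, its flow moves $s_i$ at velocity $-v$ and preserves the model equations. It thus defines a flow in $\mathcal O$ with time $\lambda$. If $\nu=i$, only $s_i$ moves.

If the orbit through $(0,\mathbf a)$ reaches $(1,\mathbf a')$ within $\mathcal O$, set $S(\mathbf a,x)=(\mathbf a',x)$. Otherwise return $\bot$. Continuous dependence for differential equations makes $S$ measurable, jointly with the history, $s$ and $v$.

By Lemma 2(1), the trajectory moves at speed at most $V=\sqrt2K|v|$. If $i=0$ and $\nu=k'=k$, the squared speed of the last state is at most $2K^2e^{-k/(2K^2)}|v|^2\le|v|^2/4$. This proves the displacement bounds.

*The change in density.* Let $U$ be the Jacobian determinant of the flow in $\mathbf a$. Lemma 2(3) gives $d\ln U/d\lambda=\operatorname{div}Z$. Along an orbit, $\Xi$ moves at speed at most $V/\sigma$, and each angle moves at speed at most $L_\theta V$. Hence $\psi\sqrt U$ is locally Lipschitz in $\lambda$, and almost everywhere

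$$\Big|\frac{d(\psi\sqrt U)}{d\lambda}\Big|\le\mathcal B\sqrt U,\qquad \mathcal B=\Big(2Dk\Lambda K^2|v|+\frac{V|\Xi|}{2\sigma}\Big)\psi+L_\theta V\sum_{j=i}^{k'-1}\chi^{(j)}\varphi. \tag{14}$$

Here $\chi^{(j)}$ is obtained from $\chi$ by exchanging sine and cosine at step $j$.

Take $L^2$ norms over $(\nu,\mathbf a,x)$ at fixed $\lambda$. We have $\|\psi\|=1$ and $\||\Xi|\psi\|^2\le kD$. We also have $\|\chi^{(j)}\varphi\|=1$, because its square is the density of the same run under a different stopping rule. Using $D\ge3$ and $K\ge1$,

$$\|\mathcal B\|\le2Dk\Lambda K^2|v|+\frac{V\sqrt{kD}}{2\sigma}+kL_\theta V\le G|v|.$$

Suppose an orbit leaves $\mathcal O$ in finite forward or backward time. Its speed is bounded, so its trajectory converges. The product of cosines tends to zero, since otherwise the limit would lie in $\mathcal O$. Both $U$ and $\varphi$ remain bounded, so $\psi\sqrt U\to0$.

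The quantity $D_H^2(S\mathsf Q_0,\mathsf Q_1)$ now splits over three disjoint families of orbits:

- Orbits from $\lambda=0$ to $\lambda=1$ contribute $(\psi(0,\mathbf a)-\psi(1,\mathbf a')\sqrt U)^2$.
- Orbits through $\lambda=0$ that do not reach 1 contribute $\psi(0,\mathbf a)^2$, the mass sent to $\bot$.
- Orbits through $\lambda=1$ that do not reach 0 contribute $\psi(1,\mathbf a')^2$, the mass missed by $S$. For these, normalize $U=1$ at $\lambda=1$.

In each case, the contribution is the squared change of $\psi\sqrt U$ along the orbit within $[0,1]$. By (14) and Cauchy–Schwarz, it is at most $\int\mathcal B^2U\,d\lambda$. Integrate over the orbits and over $x$, and sum over $\nu$. Changing variables gives

$$D_H^2(S\mathsf Q_0,\mathsf Q_1)\le\int_0^1\|\mathcal B\|^2\,d\lambda\le G^2|v|^2.\qquad∎$$

**Step 3: Removing the residuals of one block.** Suppose the shadow has been constructed up to the start of block $j$, with no stop or failure. Condition on the real history $\mathcal H_j$ up to and including the block's first state. Let $\Delta_j$ be the real state minus the shadow state at that time, so that $\Delta_0=e_0$.

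For $0\le i\le k'$, let $\mathsf H_i$ be the law of the block outcome when the plant generates the states through $s_i$ and the model generates the rest. Let $\mathsf H_{-1}$ be the law of a model block that continues the shadow. The real block has law $\mathsf H_{k'}$.

Let $S_i$ apply Lemma 3 at step $i$. For $i=0$ use $v=\Delta_j$, and for $i\ge1$ use the residual at that step. The map leaves $\bot$ and outcomes stopped before step $i$ unchanged.

Under $\mathsf H_i$ and $\mathsf H_{i-1}$, the history preceding $s_i$ has the same law. Conditioning on this history and on $v$, and then using convexity, gives

$$D_H^2(S_i\mathsf H_i,\mathsf H_{i-1})\le G^2\,\mathbb E[|v|^2\mid\mathcal H_j].$$

Define the shadow block $Y_j$ by applying $S_0\circ\cdots\circ S_{k'}$ to the real outcome. The triangle inequality and data processing yield

$$D_H\big(\operatorname{Law}(Y_j\mid\mathcal H_j),\mathsf H_{-1}\big)\le G\Big(|\Delta_j|+\Big(k\,\mathbb E\Big[\sum_{t\in I_j}|e_t|^2\Bigm|\mathcal H_j\Big]\Big)^{1/2}\Big), \tag{15}$$

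where $I_j$ indexes the states generated in block $j$. After a stop or failure, set all later outcomes to $\dagger$ and all later $\Delta_j$ to zero. Use the same convention for the model's conditional laws, so that these blocks contribute no distance.

**Step 4: Combining the blocks.** Let $b_j=\sum_{t\in I_j}|e_t|$. The displacement bounds of Lemma 3 give

$$|\Delta_{j+1}|\le\tfrac12|\Delta_j|+\sqrt2K\,b_j.$$

Since $|e_0|^2+\sum_jb_j^2\le k|e|^2$, the triangle inequality in $\ell^2$ implies

$$\Big(\sum_j|\Delta_j|^2\Big)^{1/2}\le2\sqrt2K\sqrt k\,|e|.$$

Block $j$ moves by at most $\sqrt2K(|\Delta_j|+b_j)$. A shadow with no stop or failure is therefore within

$$\sqrt2K(2\sqrt2K+1)\sqrt k\,|e|\le R|e|$$

of the real trajectory, and it has the same signals.

Let $Y$ be the sequence of shadow blocks, and let $Y^m$ be the sequence of block outcomes of a model run. The law $\mathsf H_{-1}$ in (15) depends only on the earlier shadow blocks. It is exactly the model's conditional law given those blocks. By convexity, conditioning on them instead of $\mathcal H_j$ cannot increase the expected squared distance. Lemma 1 and Minkowski's inequality now give

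$$D_H(\operatorname{Law}Y,\operatorname{Law}Y^m)\le\sqrt{10}\,G(2\sqrt2K+1)\sqrt k\,\varepsilon\le C\varepsilon. \tag{16}$$

Couple $Y$ and $Y^m$ so that they differ with probability at most $C\varepsilon$. Extend this coupling to the complete runs through their conditional laws.

If $Y=Y^m$, there is no failure, and either both recordings stop or neither does. If one of the trajectories is regular, its recording does not stop. In that case $\tau^m$ is the shadow of $\tau$, which proves the coupling statement.

Both trajectories are irregular with probability at most $\min(p,p_m)$, and $\mathbb E|e|\le\varepsilon$. Inequality (5) follows. ∎

## APPENDIX B

### B. Proofs of the Remaining Boundaries

#### 1) Boundary 4.2

Attach to each run a bit $X$ that equals one with probability $(1+2\Phi(\tau))/4$. Then $J=2\Pr(X=1)-1/2$. Call $(o,u,X)$ the *record*. The success probabilities lie in $[1/4,3/4]$, so the Hellinger distance between two such bits is at most the difference of their $\Phi$-values.

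We first compare the real and model records under $\pi$. Form two intermediate records from $Y$ and $Y^m$, assigning the value $\dagger$ after a stop or failure. The record of $Y^m$ equals $\dagger$ with probability at most $p_m$. By (16), the record of $Y$ does so with probability at most $(\sqrt{p_m}+C\varepsilon)^2$.

Pass from the real record through these two records to the model record. Convexity and data processing bound the three distances by

$$\sqrt2(\sqrt{p_m}+C\varepsilon)+\ell R\varepsilon,\qquad C\varepsilon,\qquad \sqrt{2p_m}.$$

Their sum is at most $3\epsilon_m$.

We next use a factorization familiar from communication complexity [23]. Let $\bar\pi_t=(\pi_t+\pi'_t)/2$. Let $y^2$ and $y_m^2$ be densities of the real and model records under $\bar\pi$, with respect to a common measure. Put

$$x^2=\prod_t\frac{d\pi_t}{d\bar\pi_t},\qquad x'^2=\prod_t\frac{d\pi'_t}{d\bar\pi_t}.$$

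These are functions of the signals alone. The four record laws under $\pi$ and $\pi'$ thus have densities $(xy)^2$, $(xy_m)^2$, $(x'y)^2$ and $(x'y_m)^2$. The estimate above and the chain rule for KL divergence give

$$\|x(y-y_m)\|_2\le3\epsilon_m,\qquad \|(x'-x)y\|_2\le\epsilon_\pi,\qquad \|(x'-x)y_m\|_2\le\epsilon_\pi.$$

Since $x'^2-x^2=2x(x'-x)+(x'-x)^2$,

$$\begin{aligned}|\Delta J-\Delta J_m|&=\Big|\int(2X-1)(x'^2-x^2)(y^2-y_m^2)\Big|\\&\le2\|(x'-x)(y+y_m)\|_2\,\|x(y-y_m)\|_2+\int(x'-x)^2(y^2+y_m^2)\\&\le12\epsilon_\pi\epsilon_m+2\epsilon_\pi^2.\qquad∎\end{aligned}$$

#### 2) Boundary 4.3

Define a second plant that agrees with the real one until the first $t$ with $\sum_{j\le t}w_j(s_j,a_j)^2>d_w^2$. From that transition on, it follows the model. Its residuals satisfy $|e|\le d_w$. Couple it to a model run by Boundary 4.1.

Suppose that the model rollout is accepted and that the exceptional event, of probability at most $Cd_w$, does not occur. The two trajectories are then within distance $Rd_w$. By the definition of $\bar w_t$, the second plant never exceeds its budget, so its trajectory is the real one. Hence $\Phi_c(\tau)\le\Phi_c(\tau^m)+\ell Rd_w$.

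On rejected rollouts, $\Phi_c(\tau)\le1=\bar\Phi_c(\tau^m)$. Taking expectations proves (8). ∎

#### 3) Boundary 4.4

Condition on the history before episode $i$, and suppose that $f^*\in\mathcal F_i$. The deployed mixture has cost at most $\alpha_i\bar c_i+(1-\alpha_i)(d-\zeta)\le d$, which proves safety.

Let $\varepsilon_i^2$ be the expectation of $\min\{1,\sum_tw^i(s_t,a_t)^2\}$ under a real run of $\pi_i$. Take any $f\in\mathcal F_i$ as the model, sharing $s_0$ and $\omega$ with the plant. Let a second plant switch from $f^*$ to $f$ just before its squared residuals would sum to more than one. It has $\mathbb E|e|^2\le\varepsilon_i^2$, and it differs from the real plant with probability at most $\varepsilon_i^2\le\varepsilon_i$. By (5),

$$|J(\pi_i;f)-J(\pi_i;f^*)|\le z_i:=(C+\ell R+1)\varepsilon_i+\bar p,$$

and the same holds for costs.

It follows that $\bar c_i\le d+2z_i$, and hence $1-\alpha_i\le2\alpha_iz_i/\zeta$. By optimism, the episode's regret is at most

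$$\alpha_iz_i+1-\alpha_i\le3\alpha_iz_i/\zeta.$$

Since $\pi_i$ is executed with probability $\alpha_i$, we have $\mathbb E\sum_i\alpha_i\varepsilon_i^2\le\Gamma_N$. Cauchy–Schwarz gives $\mathbb E\sum_i\alpha_i\varepsilon_i\le\sqrt{N\Gamma_N}$. Episodes with $f^*\notin\mathcal F_i$ add at most $N\delta$. This proves (10).

For the linear example we use the potential argument of [10]. Let $\Sigma_i=I+\sum\phi\phi^\top$, summed over all earlier episodes. The ellipsoid $\|(\Theta-\hat\Theta_i)\Sigma_i^{1/2}\|\le\beta$ gives $(w^i)^2\le4\beta^2\phi^\top\Sigma_i^{-1}\phi$. Now use $\min(1,x)\le2\ln(1+x)$, and $1+\operatorname{tr}Q\le\det(I+Q)$ for $Q\succeq0$. Episode $i$ contributes at most $8\beta^2\ln(\det\Sigma_{i+1}/\det\Sigma_i)$ to $\Gamma_N$. The sum telescopes to at most $8\beta^2n_\phi\ln(1+NT/n_\phi)$. ∎

#### 4) Boundary 5.1

Fix an action sequence whose model trajectory $\tau^0$ is smooth and has $v^\top P_0v>r^2$. Let $\tau^\lambda$ be the plant's trajectory under the same actions. Then $\tau^\lambda\to\tau^0$ as $\lambda\downarrow0$.

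Suppose that along some sequence $\lambda\downarrow0$ there are model trajectories $\tilde\tau^\lambda$ with $|\tau^\lambda-\tilde\tau^\lambda|\le r\lambda$. A subsequence of $(\tau^\lambda-\tilde\tau^\lambda)/\lambda$ converges to a vector of norm at most $r$. Since the maps $g_t$ are $C^1$ near $\tau^0$, this vector satisfies the constraints of (3) with $\delta s_0=v$. This contradicts $v^\top P_0v>r^2$. Thus, for all small $\lambda$, the trajectory $\tau^\lambda$ is farther than $r\lambda$ from every model trajectory.

With respect to Lebesgue measure and the policy kernels, the joint density of actions and signals is a product of Gaussian densities. At the action sequences considered, it is continuous at $\lambda=0$. Fatou's lemma gives (11).

For affine models, $\tau-\tau^m$ itself satisfies the constraints of (3) with $\delta s_0=\lambda v$. ∎

#### 5) Boundary 5.2

By continuity and compactness, $\mathcal S$ has a finite cover by bounded neighborhoods with the following property. Each neighborhood comes with a product of at most $j_0$ action balls. On it, the derivative of the final state with respect to the actions has a uniformly bounded right inverse.

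The commands are bounded, so the conditional action densities are bounded below on these balls. Given any history, the next actions therefore fall in the appropriate balls with probability at least some $p_0\in(0,1)$. Call this event a success.

Fix $t$, and extend the run beyond $T$ with zero commands. Consider windows starting at $t,t+j_0,t+2j_0,\dots$. The number $X$ of windows before the first success satisfies $\Pr(X\ge x)\le(1-p_0)^x$.

In (3), apply no correction before the successful window. Cancel the perturbation within that window, and apply no correction afterward. With $L=\max(2,\sup\|\nabla g\|)$, this response has norm at most $c_1L^{j_0X}|v|$ for a constant $c_1$. Truncation at $T$ only decreases its norm. Therefore

$$\Pr(\|P_t\|^{1/2}>K)\le c_2K^{-\gamma},\qquad \gamma=\frac{-\ln(1-p_0)}{j_0\ln L}.$$

A union bound over $t<T$ gives $p_m\le c_2TK^{-\gamma}$.

By (4), $C+\ell R\le c_3(1+\ell)K^8$. For $0<\varepsilon\le T$, inserting $K=(T/\varepsilon)^{1/(\gamma+8)}$ in (5) proves (12). For $\varepsilon=0$, the two runs have the same law. For $\varepsilon>T$, the inequality holds with $c\ge1$ because returns lie in $[0,1]$. ∎
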